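# Sharp thresholds for alternating minimization when the Hessian is bounded only where a block gradient vanishes

Claude

*Autonomous unpublished manuscript*

## Abstract

Every iterate of alternating minimization (AM) lies on a *sheet*, a set where one block of the gradient vanishes. Gao proposed using this fact to tighten the non-asymptotic analysis of AM. We determine how far this can go for strongly convex $C^2$ objectives whose Hessian has spectrum in $[\mu,L]$ on the sheets. With two blocks, the worst-case linear rate per block update is exactly $(\kappa-1)^2/(4\kappa)$ if $\kappa=L/\mu<3+2\sqrt2$. Otherwise AM can be arbitrarily slow, even when its local rate is zero.

The next two results keep the modulus $\mu$ global. With $m$ blocks the threshold is still $3+2\sqrt2$, and it becomes $(\sqrt m+\sqrt{m-1})^2$ if the Hessian is also $H$-Lipschitz on each sheet. With two blocks, and the Lipschitz condition imposed only on each sheet below the initial level, the local rate gives a non-asymptotic bound from every initial gap below $2\mu^3/H^2$. The constant $2$ cannot be increased.

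## 1 Introduction and background

We study the unconstrained problem

$$\min_{z=(z_1,\dots,z_m)} f(z)$$

with $m\ge2$ finite-dimensional blocks, and write $z=(u,v)$ when $m=2$. Throughout, $f$ is $C^2$ and strongly convex, with minimizer $z^\star$. Its global modulus enters a bound only where we say so. Let $T_i(z)$ be the result of minimizing $f$ over block $i$ with the other blocks fixed. It lies on the *sheet*

$$M_i:=\{z:\nabla_i f(z)=0\}.$$

**Algorithm 1.** Cyclic alternating minimization

> **input** $z^0\in M_m$
> **for** $k=1,2,\dots$
> $\quad z^k=T_i(z^{k-1})$, where $i\equiv k \pmod m$
> **end for**

Thus $k$ counts block updates. We write $\varepsilon_k:=f(z^k)-f(z^\star)$.

For two blocks and a positive definite matrix $A$, define

$$A=\begin{pmatrix}P&R\\R^\top&Q\end{pmatrix},\qquad \sigma(A):=\|P^{-1/2}RQ^{-1/2}\|^2\in[0,1).$$

The asymptotic rate of AM is $\sigma_1:=\sigma(\nabla^2f(z^\star))$. Gao [Gao26] makes this non-asymptotic for $L$-smooth, $\mu$-strongly convex functions with $H$-Lipschitz Hessian: a global phase is followed by $\mathcal O(\frac1{1-\sigma_1}\log\frac1\varepsilon)$ further iterations. A result of this kind for Sinkhorn–Knopp appears in [GQYU26]. Remark 2 of [Gao26] names two sources of slack. The constants are not affine invariant, and they describe $f$ everywhere although AM visits only the sheets.

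A hypothesis that addresses both points is

$$\mu A\preceq\nabla^2f(z)\preceq LA\qquad\text{for all }z\in M_1\cup\dots\cup M_m.\tag{S}$$

The choice $A=I$ restricts the usual constants to the sheets. The choice $A=\nabla^2f(z^\star)$ also makes them invariant under block-diagonal affine maps. We set

$$\kappa:=\frac L\mu,\qquad \eta:=\frac{\kappa-1}{\kappa+1},\qquad \tau:=\frac{\eta}{\sqrt{1-\eta^2}}=\frac{\kappa-1}{2\sqrt\kappa},\qquad \kappa_m:=(\sqrt m+\sqrt{m-1})^2 .$$

Note that $\tau<1$ exactly when $\kappa<\kappa_2=3+2\sqrt2$.

The standard rates for AM [BT13, Bec15, Bot19] and the computer-assisted bounds of [KGHN25] assume smoothness off the sheets in at least one block. Localized analyses of gradient descent also control $f$ between iterates [MKW+24] or near the solution [FMVS25]. We know of no earlier analysis under (S) alone. As a benchmark, suppose $m=2$ and $\mu I\preceq\nabla^2f\preceq LI$ everywhere. A block update is then at least as good as a gradient step with exact line search, so $\varepsilon_{k+1}\le\eta^2\varepsilon_k$ by [dKGT17, Theorem 1.2].

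The difficulty with (S) is that a sharp ridge can hide between the sheets. It is classical that AM can get stuck on a nonsmooth ridge [War63]. For example, every diagonal point is a fixed point of AM for

$$\max\{u,v\}^2+\tfrac12(u-v)^2,\qquad u,v>0.$$

Off the diagonal, this function has Hessian eigenvalues $2\pm\sqrt2$, whose ratio is $3+2\sqrt2$. Our first theorem shows that this example is extremal and gives the exact rate below it.

**Theorem 1.** *Let $m=2$, $\sigma\in[0,1)$, $\kappa\ge1$, and $\rho:=\sqrt\sigma+\tau\sqrt{1-\sigma}$.*

*(a) If (S) holds with $\sigma(A)=\sigma$, and $\rho<1$, then $\varepsilon_k\le160\,\rho^{2k}\varepsilon_0$ for all $k\ge1$.*

*(b) There is a $C^\infty$ function on $\mathbb R^2$ with $\sigma_1=\sigma$ that satisfies (S) with $A=\nabla^2f(z^\star)$, $\mu=1$, $L=\kappa$, and*

$$\sup_{z^0}\ \varepsilon_k/\varepsilon_0\ \ge\ \min\{\rho,1\}^{2k}\qquad\text{for every }k\ge1.$$

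*It has $\nabla^2f\succeq A$ everywhere, and $A=I$ if $\sigma=0$.*

For $A=I$, restricting the constants to the sheets therefore changes the rate from $\eta^2$ to $\tau^2=\eta^2/(1-\eta^2)$. No uniform rate survives once $\kappa\ge\kappa_2$.

With more blocks there are two different thresholds.

**Theorem 2.** *Let $m\ge2$. Consider the $\mu$-strongly convex functions with $\nabla^2f\preceq LI$ on the sheets.*

*(a) If $\kappa<\kappa_2$, then $\varepsilon_{k+m}\le\big(1-\frac{(1-\tau)^2}{m^2\kappa^2}\big)\varepsilon_k$.*

*(b) If $\kappa\ge\kappa_2$, then for every $k$ the supremum of $\varepsilon_k/\varepsilon_0$ over these functions and over $z^0$ is $1$. This remains true if $\nabla^2f(z^\star)$ is required to be diagonal.*

*Now require in addition that $\nabla^2f$ be $H$-Lipschitz on each sheet.*

*(c) If $\kappa<\kappa_m$, then $\gamma:=\frac{\kappa+1}{2\kappa}\big(\sqrt{1-1/m}-\eta\big)$ is positive and*

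$$\varepsilon_{k+m}\le\varepsilon_k-\frac{\gamma^4}{4096\,m^2}\min\Big\{\varepsilon_k,\frac{\mu^3}{H^2}\Big\}.$$

*(d) If $\kappa>\kappa_m$, there are $H,\Delta,\varepsilon>0$ such that, for every $k$, some instance has $\varepsilon_0\le\Delta$ and $\varepsilon_k\ge\varepsilon$.*

*The instances in (b) and (d) are $C^\infty$ and have scalar blocks.*

Intuitively, AM stalls when all the sheets nearly meet at a non-optimal point. If sheets may bend sharply, it suffices for them to touch in pairs. If their curvature is bounded, convexity forces all $m$ of them to share a normal vector. A normal of $M_i$ makes an angle of at most $\arcsin\eta$ with block $i$, so a shared normal requires $\eta\ge\sqrt{1-1/m}$.

Above these thresholds, constants on the sheets cannot bound the global phase. For two blocks they still control the local phase, and we can find exactly how far it extends. Let $\Omega_i:=M_i\cap\{f\le f(z^0)\}$.

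**Theorem 3.** *Let $m=2$. Consider the $\mu$-strongly convex functions whose Hessian is $H$-Lipschitz on each of $\Omega_1$ and $\Omega_2$.*

*(a) If $r:=\sqrt{H^2\varepsilon_0/(2\mu^3)}<1$, then $\varepsilon_k\le C(r)\,e^{-(1-\sigma_1)k}\varepsilon_0$ for all $k$, where $C(r)$ depends only on $r$.*

*(b) For every $\Delta>2\mu^3/H^2$ there are $L<\infty$ and $\sigma_1<1$ with the following property. For every $k$, some $C^\infty$ instance on $\mathbb R^2$ has local rate $\sigma_1$, satisfies $\nabla^2f\preceq LI$ on $\Omega_1\cup\Omega_2$, and has $\varepsilon_0\le\Delta$ and $\varepsilon_k>2\mu^3/H^2$.*

For comparison, the one-step estimate in [Gao26, Lemma 2] uses a global $H$ and gives a contraction for gaps of order $(1-\sigma_1)^2\mu^3/H^2$.

Finally, one may restrict $\mu$ and $L$ to the sheets while keeping $H$ global. The global phase is then bounded, but its length is polynomial in the initial gap rather than logarithmic.

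**Proposition 1.** *Let $m=2$, let (S) hold with $A=I$, and let $\nabla^2f$ be $H$-Lipschitz everywhere. Then AM reaches a gap $\varepsilon\le\varepsilon_0/2$ within*

$$\mathcal O\big(\kappa\log(\varepsilon_0/\varepsilon)+(H^2\varepsilon_0/\mu^3)^{1/4}\big)$$

*updates. If $\kappa\ge\kappa_2$, halving the gap can require $\Omega\big((H^2\varepsilon_0/\mu^3)^{1/4}\big)$ updates, even when $\sigma_1=0$.*

**Remark 1.** The results have three limitations.

- Theorem 2 locates the thresholds. We do not claim that the rates in (a) and (c) are tight.
- The endpoint $\kappa=\kappa_m$ between (c) and (d) is left open.
- Theorems 2 and 3 keep $\mu$ global. Remark 2 removes this from Theorem 3(a) at the cost of a factor $2$ in the initial gap.

## 2 Convergence analysis on the sheets

This section proves the upper bounds in Theorems 1–3. Write $z=(u,v)$, where $u$ is one block and $v$ collects the others. Partition $A$ accordingly, and set

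$$S:=Q-R^\top P^{-1}R,\qquad \hat u(v):=\arg\min_uf(u,v),\qquad h(v):=f(\hat u(v),v).$$

By the implicit function theorem, $\hat u$ is $C^1$ and $\nabla f(\hat u(v),v)=(0,\nabla h(v))$. Let $B=\nabla^2f(\hat u(v),v)$. A tangent vector $w=(\hat u'(v)y,y)$ of the sheet satisfies

$$(Bw)_u=0,\qquad \langle y,\nabla^2h(v)y\rangle=\|w\|_B^2=\min_x\|(x,y)\|_B^2.\tag{1}$$

The second estimate below is an integrated form of the Kantorovich–Wielandt angle bound [HJ13, Section 7.4].

**Lemma 1.** *Under (S), we have $\mu S\preceq\nabla^2h\preceq LS$ and*

$$\|\hat u(v)-\hat u(v')+P^{-1}R(v-v')\|_P\le\tau\|v-v'\|_S.$$

*In particular, for $A=I$ the map $\hat u$ is $\tau$-Lipschitz and $\nabla h$ is $L$-Lipschitz.*

*Proof.* The first claim follows from (1) and $\min_x\|(x,y)\|_A^2=\|y\|_S^2$. For the second, let $d=\hat u'(v)y+P^{-1}Ry$. Then $(Aw)_u=Pd$ and $\|w\|_A^2=\|d\|_P^2+\|y\|_S^2$. Since $-\eta A\preceq A-\frac{2}{L+\mu}B\preceq\eta A$,

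$$\|d\|_P^2=\Big\langle(d,0),\big(A-\tfrac2{L+\mu}B\big)w\Big\rangle\le\eta\|d\|_P\|w\|_A .$$

Rearranging gives $\|d\|_P\le\tau\|y\|_S$. Now integrate along the segment from $v'$ to $v$. □

In the next two proofs, take $z^\star=0$ and $\delta:=1-\sigma(A)$, so that $\delta Q\preceq S\preceq Q$. Define $a_k:=\|v^k\|_Q^2$ for odd $k$ and $a_k:=\|u^k\|_P^2$ for even $k$. For odd $k$ the next update keeps $u^k$, so $a_{k+1}=\|u^k\|_P^2$. We derive the one-step estimates for odd $k$. The even case follows by exchanging the blocks, which leaves $\sigma(A)$ unchanged.

*Proof of Theorem 1(a).* Let $b_k:=\|v^k\|_S^2$ and $y:=b_k/a_k\in[\delta,1]$. We have $\|P^{-1}Rv^k\|_P^2=a_k-b_k$, so Lemma 1 gives

$$\tfrac\mu2b_k\le\varepsilon_k\le\tfrac L2b_k,\qquad a_{k+1}\le F(y)^2a_k,\qquad F(y):=\sqrt{1-y}+\tau\sqrt y .$$

The function $F$ is concave, with $F(0)=1$ and $F(\delta)=\rho<1$. Hence $F\le\rho$ on $[\delta,1]$, and $a_{k+1}\le\rho^2a_k$.

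It remains to pass to function values without losing a factor $1/\delta$. From $\rho<1$ we get $\tau<\sqrt\delta$. Thus $\kappa<\kappa_2$ and

$$F(y)^2\le1-y+2\sqrt{\delta y}+\delta\le1+3\delta-y/2 .$$

Consequently $b_j\le2(a_j-a_{j+1})+6\delta a_j$ for every $j$.

Put $n=\lfloor1/\delta\rfloor-1$. Then $n+1\ge1/(2\delta)$ and $\rho^{2n}\ge(1-\delta)^n\ge1/e$, with the convention $0^0=1$. For $k\ge n$, monotonicity of the gaps gives

$$\varepsilon_k\le\frac{L}{2(n+1)}\sum_{j=k-n}^kb_j\le5L\delta\,a_{k-n}\le5eL\rho^{2k}b_0\le10e\kappa\,\rho^{2k}\varepsilon_0 .$$

Here $10e\kappa<160$. For $k<n$, use $\varepsilon_k\le\varepsilon_0$ and $\rho^{2k}\ge1/e$. □

*Proof of Theorem 3(a).* Take $A=\nabla^2f(0)$. Let $z=(u,v)\in\Omega_1$ and $G(z):=\langle\nabla f(z),z\rangle=\langle\nabla h(v),v\rangle$. By convexity of $h$, the path $z(t)=(\hat u(tv),tv)$, $t\in[0,1]$, stays in $\Omega_1$. If $\ell$ is its length, then (1) and the Lipschitz condition give

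$$G(z)=\int_0^1\|\dot z\|^2_{\nabla^2f(z(t))}\,dt\ge\mu\ell^2,\qquad \|Az-\nabla f(z)\|\le\int_0^1H\|z(t)\|\,\|\dot z\|\,dt\le\frac{H\ell^2}2 .$$

Hence $\|Az-\nabla f(z)\|\,\|z\|\le r(z)G(z)$, where $r(z):=H\|z\|/(2\mu)$. Pairing $Az$ with $(-u,v)$ and with $(u,v)$, and using $\nabla_uf(z)=0$, we obtain

$$\|v\|_Q^2-\|u\|_P^2\ge(1-r(z))G(z),\qquad \delta\|v\|_Q^2\le\|z\|_A^2\le(1+r(z))G(z).\tag{2}$$

Strong convexity gives $r(z)\le r$ on $\Omega_1\cup\Omega_2$, and $r_k:=r(z^k)\le r\sqrt{\varepsilon_k/\varepsilon_0}$. With $q:=\frac{1-r}{1+r}$, it follows from (2) that

$$a_{k+1}\le\Big(1-\delta\,\frac{1-r_k}{1+r_k}\Big)a_k\le\exp\big(-\delta\max\{q,1-2r_k\}\big)\,a_k.\tag{3}$$

We next convert decay of $a_k$ into decay of $\varepsilon_k$. The second inequality in (2), applied along the corresponding path to $z^0$, gives $\varepsilon_0=\int_0^1G(z(t))\frac{dt}t\ge\delta a_0/4$. The first, together with $G(z^j)\ge\varepsilon_j$, gives $(1-r)\varepsilon_j\le a_j-a_{j+1}$. Averaging over $j=k,\dots,k+n$ with $n=\lfloor1/\delta\rfloor$,

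$$\varepsilon_{k+n}\le\frac{\delta a_k}{1-r}\le\frac4{1-r}\cdot\frac{a_k}{a_0}\,\varepsilon_0.\tag{4}$$

Let $C_0:=4e/(1-r)$. Since $\delta n\le1$, (3) and (4) imply $\varepsilon_k\le C_0e^{-q\delta k}\varepsilon_0$ for $k\ge n$, and this bound is trivial for $k<n$. Therefore $\sum_kr_k\le3r\sqrt{C_0}/(q\delta)$. Using (3) again gives $a_k\le e^{6r\sqrt{C_0}/q}e^{-\delta k}a_0$. Then (4) proves the claim with $C(r)=C_0e^{6r\sqrt{C_0}/q}$. □

**Remark 2.** Global strong convexity was used only to bound $r(z)$. Suppose $\nabla^2f\succeq\mu I$ holds only on $\Omega_1\cup\Omega_2$. For $f(z)\le f(z^0)$, the two partially minimized functions still give $f(z)-f(z^\star)\ge\frac\mu2\max\{\|u\|^2,\|v\|^2\}\ge\frac\mu4\|z\|^2$. So the proof works with $r=\sqrt{H^2\varepsilon_0/\mu^3}$.

For $m$ blocks we follow the sufficient-decrease scheme of [BT13]. The points $z^k,\dots,z^{k+m-1}$ lie one on each sheet. Relabel them $y^i\in M_i$ and put $g^i=\nabla f(y^i)$. Let $d$ be the total length of the $m-1$ steps between them, and let $D:=\max_{i,j}\|g^i-g^j\|$.

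**Lemma 2.** *If $f$ is $\mu$-strongly convex, then $\varepsilon_k-\varepsilon_{k+m}\ge\frac{\mu d^2}{2m}$ and $D^2\ge\frac{2\mu\varepsilon_k}m$.*

*Proof.* An update of length $s$ lowers $f$ by at least $\mu s^2/2$, so Cauchy–Schwarz gives the first claim. Block $i$ of $g^i$ is zero, so each block of $\nabla f(z^k)$ has norm at most $D$. Hence $2\mu\varepsilon_k\le\|\nabla f(z^k)\|^2\le mD^2$. □

It remains to bound $d$ from below in terms of $D$, without any smoothness between the sheets.

*Proof of Theorem 2(a).* Consider a step from $z\in M_i$ to $z'=T_j(z)$. Let $w\in M_i\cap M_j$ minimize $f$ jointly over blocks $i$ and $j$, with the other blocks as in $z$. By Lemma 1,

$$\|z_i-w_i\|\le\tau\|z_j-w_j\|,\qquad\|z_j'-w_j\|\le\tau\|z_i-w_i\|.$$

Thus $\|z-z'\|\ge(1-\tau^2)\|z_j-w_j\|$. Compare each gradient with $\nabla f(w)$ along its own sheet:

$$\|\nabla f(z)-\nabla f(z')\|\le L\|z_j-w_j\|+L\|z_i-w_i\|\le\frac L{1-\tau}\|z-z'\|.$$

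Therefore $D\le Ld/(1-\tau)$, and Lemma 2 gives the result. □

*Proof of Theorem 2(c).* The condition $\kappa<\kappa_m$ is equivalent to $\eta<\sqrt{1-1/m}$, so $0<\gamma\le1$. Dividing $f$ by $\mu$, assume $\mu=1$. By Lemma 2 we may assume $D>0$.

Let $\varphi$ be the convex conjugate of $f$. Then $\nabla\varphi=(\nabla f)^{-1}$ is $1$-Lipschitz and maps the subspace

$$E_i:=\{g:g_i=0\}$$

onto $M_i$. On $E_i$, the Hessian $\nabla^2\varphi=(\nabla^2f\circ\nabla\varphi)^{-1}$ has spectrum in $[1/\kappa,1]$ and is $H$-Lipschitz.

Choose $J=g^j-g^l$ with $\|J\|=D$, and then a block $i$ with $\|J_i\|^2\le D^2/m$. Let $\Sigma=\nabla^2\varphi(g^i)$, and let $\Pi_i$ be the orthogonal projection onto $E_i$. Then

$$\|\Pi_i\Sigma J\|\ge\tfrac{1+1/\kappa}2\|\Pi_iJ\|-\tfrac{1-1/\kappa}2\|J\|\ge\gamma D .$$

After exchanging $j$ and $l$ if necessary, $b:=g^j-g^i$ satisfies $\|\Pi_i\Sigma b\|\ge\gamma D/2$ and $\|b\|\le D$. Pick a unit vector $p\in E_i$ with $\langle\Sigma p,b\rangle\ge\gamma D/2$.

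For $t>0$, the vector $\nabla\varphi(g^i+tp)-y^j$ has norm at most $d+t$. It lies within $d+Ht^2/2$ of $t\Sigma p$. Monotonicity of $\nabla\varphi$ therefore gives

$$0\le\langle\nabla\varphi(g^i+tp)-y^j,\ tp-b\rangle\le(d+t)t+dD+\tfrac12Ht^2D-\tfrac12\gamma tD .$$

Take $t=\frac\gamma8\min\{D,2/H\}$. Then $dt\le dD$, and each of $t^2$ and $\frac12Ht^2D$ is at most $\gamma tD/8$. Hence

$$d\ge\frac{\gamma t}8=\frac{\gamma^2}{64}\min\{D,2/H\},$$

and Lemma 2 gives the result. □

## 3 Slow instances

### 3.1 Two blocks

Let $|s|_c$ denote a mollification of $|s|$. It is smooth, even, nonnegative, convex and $1$-Lipschitz, and it equals $|s|$ for $|s|\ge c$.

*Proof of Theorem 1(b).* If $\rho>1$, decrease $\kappa$ until $\rho=1$. Define $\alpha\in(0,\pi/4]$ and $\theta\in[0,\pi/2)$ by $\cos2\alpha=\sqrt\sigma$ and $\sin\theta=\eta$. Then $\tau=\tan\theta$ and $\rho=\cos(2\alpha-\theta)/\cos\theta$, and $\rho\le1$ means $\theta\le\alpha$. Use the coordinates

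$$t=(u+v)\sin\alpha,\qquad s=(u-v)\cos\alpha .$$

The form $\|z\|_A^2:=t^2+s^2=u^2+v^2-2\sqrt\sigma\,uv$ has $\sigma(A)=\sigma$. For $\kappa=1$, take $f=\frac12\|z\|_A^2$.

For $\kappa>1$, set

$$\omega=\alpha+\tfrac\pi4-\tfrac\theta2\in(\alpha,\tfrac\pi2),\qquad K=(\kappa-1)\sin(\omega-\alpha),\qquad 0<c<\tfrac K{1+K}.$$

Choose a smooth $\psi$ with $\psi=0$ on $(-\infty,1]$, $0\le\psi''\le1$, and $\psi'(x)=x-2$ for $x\ge3$. Define

$$f=\tfrac12(t^2+s^2)+(\kappa-1)\psi(x),\qquad x=t\cos\omega+|s|_c\sin\omega .$$

The second term is convex and vanishes near the origin. Thus $z^\star=0$, $\nabla^2f(0)=A$, and $\nabla^2f\succeq A$. The function is symmetric in $u$ and $v$, and

$$\partial_vf\ge t\sin\alpha-s\cos\alpha-K\psi'(x),\quad\text{with equality for }s\ge c.\tag{5}$$

Write $t\sin\alpha-s\cos\alpha-K(t\cos\omega+s\sin\omega)=c_1t-c_2s$, where $0<c_2\le1+K$. At $(t,s)=(\cos(\alpha-\theta),\sin(\alpha-\theta))$, this linear form equals

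$$\sin\theta-(\kappa-1)\sin^2\big(\tfrac\pi4-\tfrac\theta2\big)=\eta-\tfrac{\kappa-1}2(1-\eta)=0 .$$

Hence $c_1=c_2\tan(\alpha-\theta)\ge0$.

*The sheets avoid the ridge.* Suppose $|s|\le c$ and $x\ge1$. Then $t>0$ and $\psi'(x)\le x-1\le t\cos\omega+c-1$. By (5),

$$\partial_vf\ge c_1t-c+K(1-c)>0,$$

and by symmetry $\partial_uf>0$. So every point of a sheet has $|s|>c$ or $x<1$. There the Hessian in the coordinates $(t,s)$ is $I+(\kappa-1)\psi''(x)ww^\top$ for a unit vector $w$. This proves (S).

*The trajectory.* For $s\ge c$ and $x\ge3$, (5) reads $\partial_vf=c_1t-c_2s+2K$. Thus $M_2$ contains the half-line $s=(c_1t+2K)/c_2>c$ for large $t$. In the original coordinates this is

$$v=\rho u-c_3,\qquad c_3>0,$$

and $M_1$ contains its mirror image. While the iterates remain on these half-lines, the retained coordinate evolves by $u\mapsto\rho u-c_3$. The gap is a quadratic polynomial in that coordinate with positive leading coefficient. For fixed $k$, letting $u^0\to\infty$ gives $\varepsilon_k/\varepsilon_0\to\rho^{2k}$. □

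*Proof of Proposition 1.* The gradient $g=\nabla f(z^k)$ is supported on the next block, and $\|g\|^2\ge2\mu\varepsilon_k$ by Lemma 1. A step of length $\ell=\min\{\|g\|/L,\sqrt{\|g\|/H}\}$ along $-g$ lowers $f$ by at least $\ell\|g\|-L\ell^2/2-H\ell^3/6\ge\ell\|g\|/3$. Hence

$$\varepsilon_k-\varepsilon_{k+1}\ge\tfrac13\min\big\{2\varepsilon_k/\kappa,\ (2\mu\varepsilon_k)^{3/4}H^{-1/2}\big\}.$$

Each update therefore either lowers $\log\varepsilon_k$ by $\Omega(1/\kappa)$ or lowers $\varepsilon_k^{1/4}$ by $\Omega((\mu^3/H^2)^{1/4})$. This gives the upper bound.

For the lower bound, take the preceding example with $\sigma=0$ and $\kappa=\kappa_2$, so that $\rho=1$. For large $X$, modify $\psi$ so that $\psi''$ falls from $1$ to $0$ on $[X,X+1]$, with a profile independent of $X$, and then stays zero. The verification of (S) is unchanged. Now $\psi'\le X$, so $H=\mathcal O(X)$.

Start on the half-line at $x=X$. Then $\varepsilon_0=\Theta(X^2)$. Each update lowers the retained coordinate by the constant $c_3$, so halving the gap takes $\Omega(X)$ updates. Finally, $H^2\varepsilon_0/\mu^3=\mathcal O(X^4)$, and this quantity is invariant under rescaling $f$ and $z$. □

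*Proof of Theorem 3(b).* By rescaling, assume $\mu=H=1$. Choose $a>1$ with $2a^5<\Delta$. For small $t_1>0$, let $p$ be smooth, with $p=0$ on $(-\infty,t_1]$, with $p''$ compactly supported and valued in $[0,1/a]$, and with $p''=1/a$ on $[2t_1,3a^2]$. The concave function $at-p(t)$ has a unique positive root $t_*$, and $t_*\to2a^2$ as $t_1\to0$. Fix $t_1$ so that

$$2<at_*^2/2<\Delta .$$

In the orthonormal coordinates $t=(u+v)/\sqrt2$ and $s=(u-v)/\sqrt2$, define

$$f=\tfrac a2t^2+\tfrac\Lambda2s^2+p(t)|s|_c,\qquad q(t)=\frac{at-p(t)}{\Lambda-p'(t)} .$$

The diagonal entries of $\nabla^2f$ are at least $a$ and $\Lambda$, and the off-diagonal entry is bounded by $\sup p'$. So for large $\Lambda$, the function is $1$-strongly convex for every $c$. Its minimizer is $0$. Its Hessian there is $\operatorname{diag}(a,\Lambda)$, which fixes $\sigma_1$ independently of $c$.

Take $t_0\in(t_1,t_*)$ and $0<c<\min_{[t_1,t_0]}q$. The curve $\{(t,q(t)):t\le t_0\}$ satisfies $\partial_tf=\partial_sf$, so it lies on $M_2$. Along it,

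$$\nabla^2f=\begin{pmatrix}a+p''q&p'\\p'&\Lambda\end{pmatrix}.$$

The $t$-derivative of this matrix has norm at most $1/a+\mathcal O(1/\Lambda)$, uniformly for $t\le t_*$. Fix $\Lambda$, independently of $t_0$ and $c$, so large that for $t\le t_*$ this norm is at most $1$, the matrix is at most $2\Lambda I$, and $|q'|\le1/3$.

Start at $z^0=(t_0,q(t_0))$. The sheet $M_2$ is a graph over $u$, the curve covers all $u\le u^0$, and $\min_vf(u,v)$ is strictly increasing for $u>0$. Hence the curve contains $\Omega_2$, and its mirror image contains $\Omega_1$. The hypotheses thus hold with $L=2\Lambda$.

An update from $(t,\pm q(t))$ to $(t^+,\mp q(t^+))$ satisfies $t-t^+=q(t)+q(t^+)$. Since $q(t_*)=0$ and $|q'|\le1/3$, this implies $t_*-t^+\le2(t_*-t)$. For fixed $k$, both $\varepsilon_0$ and $\varepsilon_k$ therefore tend to $at_*^2/2\in(2,\Delta)$ as $t_0\uparrow t_*$. □

### 3.2 Any number of blocks

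Appending independent blocks to a planar example does not work, because the new sheets would cross the ridge. We construct the convex conjugate instead. In gradient space the sheets are the fixed coordinate hyperplanes $E_i=\{g\in\mathbb R^m:g_i=0\}$.

**Lemma 3.** *Let $\varphi_n$ be $C^\infty$ functions on $\mathbb R^m$ such that $c_nI\preceq\nabla^2\varphi_n\preceq\mu^{-1}I$ everywhere for some $c_n>0$, and $\nabla^2\varphi_n\succeq L^{-1}I$ on every $E_i$. Suppose there are fixed points $g^i\in E_i$, with $g^m\ne0$, such that*

$$d_n:=\max_{i,j}\|\nabla\varphi_n(g^i)-\nabla\varphi_n(g^j)\|\to0 .$$

*Then the conjugate $f_n$ of $\varphi_n$ is $C^\infty$ and $\mu$-strongly convex, and $\nabla^2f_n\preceq LI$ on its sheets. AM started at $z^0=\nabla\varphi_n(g^m)$ has*

$$\frac{\|g^m\|^2}{2L}\le\varepsilon_0\le\frac{\|g^m\|^2}{2\mu},$$

*and $\varepsilon_0-\varepsilon_k\to0$ as $n\to\infty$ for every fixed $k$.*

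*Proof.* The Hessians of $f_n$ and $\varphi_n$ are inverse to each other at corresponding points, and $M_i=\nabla\varphi_n(E_i)$. This gives the properties of $f_n$. We have $\varepsilon_0=\varphi_n(0)-\varphi_n(g^m)+\langle\nabla\varphi_n(g^m),g^m\rangle$, so the bounds on $\varepsilon_0$ follow from Taylor's formula in $E_m$.

By Lemma 1, $T_i$ is $(1+\tau)$-Lipschitz. It fixes $\nabla\varphi_n(g^i)$, so

$$\|T_i(z)-z^0\|\le(1+\tau)(\|z-z^0\|+d_n)+d_n .$$

By induction on $k$, $\|z^k-z^0\|\to0$. Convexity gives $\varepsilon_0-\varepsilon_k\le\|g^m\|\,\|z^k-z^0\|$. □

This proof does not use the order of the updates. The examples below therefore also stall under greedy or random block selection.

The next lemma adds curvature across the hyperplanes while barely changing the gradient. It and Lemma 5 are proved in the appendix.

**Lemma 4.** *For every $\beta>0$ there is a $C^\infty$ function $\Xi_\beta$ on $\mathbb R^m$, even in each variable and with bounded derivatives of every order, with the following properties.*

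- *$|\Xi_\beta|\le\beta$, $\|\nabla\Xi_\beta\|\le\beta$, and $\|\nabla^2\Xi_\beta-\operatorname{diag}(\chi^\beta)\|\le\beta$ for some weights $\chi^\beta_i(g)\ge0$.*
- *$\chi_i^\beta(g)=0$ when $|g_i|\ge\beta$, and $\sum_i\chi_i^\beta\le1$ with equality on $\bigcup_iE_i$.*
- *$\Xi_\beta=g_i^2/2$ near each point of $E_i$ whose other coordinates all exceed $\beta$ in absolute value.*

**Lemma 5.** *There is a function $\Psi$ on $\mathbb R^m$, odd in each variable and with $1$-Lipschitz gradient, such that $\nabla\Psi(\mathbf 1-e_i)=e_i$ for all $i$.*

*Proof of Theorem 2(b).* Theorem 1(b) covers $m=2$, so let $m\ge3$. By scaling, it suffices to treat $\mu^{-1}=2+\sqrt2$ and $L^{-1}=2-\sqrt2$.

For $\nu\in(0,1)$, let $\Psi_\nu$ be the convolution of $\Psi$ with a radial mollifier of radius $\nu$. It is odd in each variable and has bounded third derivatives. It also satisfies $\|\nabla^2\Psi_\nu\|\le1$ and $\|\nabla\Psi_\nu-\nabla\Psi\|\le\nu$. Define

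$$\varphi=\tfrac12\|g\|^2+(1-\nu)(\Psi_\nu+2\Xi_\beta).$$

Then

$$\nabla^2\varphi=\nu I+(1-\nu)W+\mathcal O(\beta),\qquad W:=I+\nabla^2\Psi_\nu+2\operatorname{diag}(\chi^\beta).$$

The matrix $W$ is a convex combination of $W_0:=I+\nabla^2\Psi_\nu$ and the matrices $W_i:=W_0+2e_ie_i^\top$. The weight of $W_i$ is $\chi_i^\beta$, and the weight of $W_0$ vanishes on the hyperplanes. Also $0\preceq W_0\preceq2I$.

On $E_i$, oddness in $g_i$ forces $\nabla^2\Psi_\nu=e_ib^\top+be_i^\top$ with $b\perp e_i$ and $\|b\|\le1$. So the eigenvalues of $W_i$ there are $1$ and $2\pm\sqrt{1+\|b\|^2}$, all in $[2-\sqrt2,2+\sqrt2]$. Wherever $\chi_i^\beta\ne0$, the same bounds hold up to $\mathcal O_\nu(\beta)$.

Thus $0\preceq W\preceq(2+\sqrt2+\mathcal O_\nu(\beta))I$ everywhere, and $W\succeq(2-\sqrt2-\mathcal O_\nu(\beta))I$ on the hyperplanes. Since $2-\sqrt2<1<2+\sqrt2$, the term $\nu I$ absorbs the errors once $\beta\le\nu$ is small enough. So $\varphi$ satisfies the Hessian bounds of Lemma 3.

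At $g^i=\mathbf 1-e_i$ we have $\nabla\varphi(g^i)=\mathbf 1+\mathcal O(\nu)$, and Lemma 3 applies as $\nu\to0$. Finally, $\nabla^2\Psi_\nu(0)=0$ because $m\ge3$, and $\nabla^2\Xi_\beta(0)$ is diagonal by evenness. Hence $\nabla^2f(z^\star)=\nabla^2\varphi(0)^{-1}$ is diagonal. □

*Proof of Theorem 2(d).* Let $\Pi=I-\mathbf 1\mathbf 1^\top/m$. The extreme eigenvalues of $\Pi+e_ie_i^\top$ are $\lambda_\pm=1\pm\sqrt{1-1/m}$, and $\lambda_+/\lambda_-=\kappa_m$. By scaling, assume $L^{-1}<\lambda_-$ and $\lambda_+<\mu^{-1}$.

Put $g^i=(1,2,\dots,m)-i\mathbf 1\in E_i$, and note that $\Pi g^i$ does not depend on $i$. Define

$$N(g)=64\|\Pi(g-g^m)\|^2+m^{-3}\|g-g^m\|^2 .$$

Then $N(g^i)<1$ for all $i$. On $\{N\le4\}$, any two coordinates of $g$ differ by more than $1/2$.

Let $\Theta=\zeta\circ N$, where $\zeta$ is smooth and convex, vanishes on $(-\infty,1]$, and has $\zeta'=1$ on $[2,\infty)$. The function $\Theta$ is convex, its Hessian is bounded and Lipschitz, and $\nabla^2\Theta\succeq2m^{-3}I$ on $\{N\ge2\}$. Let $w:\mathbb R^m\to[0,1]$ be smooth, with $w=0$ on $\{N\le2\}$ and $w=1$ on $\{N\ge3\}$. Set

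$$\varphi_n=\tfrac12\|\Pi g\|^2+w\,\Xi_\beta+(1-w)\,\Xi_{1/n}+\nu\Theta+\tfrac1{2\sqrt n}\|g\|^2 .$$

*Spectral bounds.* By Lemma 4, with implied constants independent of $\nu,\beta,n$,

$$\nabla^2\varphi_n=\Big[\Pi+\operatorname{diag}\big(w\chi^\beta+(1-w)\chi^{1/n}\big)\Big]+\Big[\nu\nabla^2\Theta+\mathcal O(\beta)1_{\{N\ge2\}}\Big]+\Big[n^{-1/2}I+\mathcal O(1/n)\Big].$$

The first bracket is a convex combination of $\Pi$ and the matrices $\Pi+e_ie_i^\top$. Its spectrum lies in $[0,\lambda_+]$ everywhere and in $[\lambda_-,\lambda_+]$ on the hyperplanes. Fix $\nu$ small and then $\beta$ much smaller, so that the second bracket is positive semidefinite with norm below $(\mu^{-1}-\lambda_+)/2$. For large $n$, the third bracket lies between $\frac1{2\sqrt n}I$ and $\frac2{\sqrt n}I$. Thus the Hessian bounds of Lemma 3 hold for all large $n$.

*A uniform Lipschitz constant.* For $n>2$, we have $\Xi_{1/n}=g_i^2/2$ near $E_i\cap\{N\le4\}$. Hence on all of $E_i$, the Hessian of $(1-w)\Xi_{1/n}$ equals $(1-w)e_ie_i^\top$. So on $E_i$, the matrix function $\nabla^2\varphi_n-n^{-1/2}I$ is independent of $n$ and has a finite Lipschitz constant $H_0$.

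For $z,z'\in M_i$, inverting the Hessians and using Lemma 1 gives

$$\|\nabla^2f_n(z)-\nabla^2f_n(z')\|\le L^2H_0\|\nabla f_n(z)-\nabla f_n(z')\|\le L^3H_0\|z-z'\| .$$

*The stall.* We have $\nabla\varphi_n(g^i)=\Pi g^m+\mathcal O(n^{-1/2})$ for every $i$. Lemma 3 now gives the claim with $H=L^3H_0$, $\Delta=\|g^m\|^2/(2\mu)$ and $\varepsilon=\|g^m\|^2/(4L)$. □

## A Proof of Lemma 4

*Proof.* Fix an even smooth function $b:\mathbb R\to[0,1]$ that is supported in $[-1,1]$ and equals $1$ near $0$. Let $\xi_0''=b$ with $\xi_0(0)=\xi_0'(0)=0$, so that $|\xi_0'|\le1$ and $|\xi_0(x)|\le|x|$.

For large $X$, put $\xi(x)=\xi_0(x)b(x/X)$. This function is even, is supported in $[-X,X]$, and equals $x^2/2$ near $0$. It satisfies $\xi''=b+\mathcal O(1/X)$ uniformly.

For small $r>0$, set $r_i=r^{m+1-i}$ and

$$\Xi_\beta(g)=\sum_{i=1}^m r_i^2\,\xi(g_i/r_i)\prod_{j>i}\big(1-b(g_j/r_j)\big),\qquad \chi_i^\beta(g)=b(g_i/r_i)\prod_{j>i}\big(1-b(g_j/r_j)\big).$$

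The weights telescope:

$$\sum_i\chi_i^\beta=1-\prod_j\big(1-b(g_j/r_j)\big).$$

This is at most $1$, and it equals $1$ if some $g_j=0$.

The value and gradient of $\Xi_\beta$ are $\mathcal O_X(r)$. In the $i$-th summand, the derivative $\partial_i^2$ gives $\chi_i^\beta+\mathcal O(1/X)$. Every other nonzero second derivative carries a factor $r_i/r_j\le r$ with $j>i$. Therefore

$$\nabla^2\Xi_\beta=\operatorname{diag}(\chi^\beta)+\mathcal O(1/X)+\mathcal O_X(r).$$

Choose $X$ large, and then $r$ small with $Xr\le\beta$. This gives the first two properties. Near a point as in the third property, only the $i$-th summand is nonzero, and its product equals $1$. □

## B Proof of Lemma 5

*Proof.* We use the interpolation theorem of [THG17]. Given finitely many points $x$ with prescribed values $F_x$ and gradients $q_x$, a convex function with $\Lambda$-Lipschitz gradient matching these data exists if and only if

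$$F_x\ge F_y+\langle q_y,x-y\rangle+\tfrac1{2\Lambda}\|q_x-q_y\|^2\qquad\text{for all }x,y.$$

Take the points $x\in\{0,\pm1\}^m$ with exactly one zero coordinate. If $x_i=0$, put $p_x=(\prod_{l\ne i}x_l)e_i$. With $\Lambda=2$, $F_x=\frac12\|x\|^2$ and $q_x=x+p_x$, the condition becomes

$$2\langle p_x+p_y,x-y\rangle+\|p_x-p_y\|^2\le\|x-y\|^2 .\tag{6}$$

Suppose first that $x\ne y$ have the same zero coordinate. Then the inner product vanishes and $\|p_x-p_y\|^2\le4\le\|x-y\|^2$.

Suppose next that $x_i=y_j=0$ with $i\ne j$, and let $n$ count the other coordinates where $x$ and $y$ differ. Then $\|x-y\|^2=2+4n$, $\|p_x-p_y\|^2=2$, and

$$\langle p_x+p_y,x-y\rangle=x_jy_i\Big(\prod_{l\ne i,j}y_l-\prod_{l\ne i,j}x_l\Big)\le2\min\{n,1\}.$$

So (6) holds in both cases.

Let $F$ be an interpolant. Since $F$ is convex with $2$-Lipschitz gradient, $\Psi_0:=F-\frac12\|\cdot\|^2$ has $1$-Lipschitz gradient. Also $\nabla\Psi_0(x)=p_x$ at the data points. Average over the diagonal sign matrices $U$:

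$$\Psi(g):=2^{-m}\sum_U\det(U)\,\Psi_0(Ug).$$

This function is odd in each variable and has $1$-Lipschitz gradient. Since $\det(U)\,Up_{Ux}=p_x$, it still has gradient $p_x$ at each data point. In particular, $\nabla\Psi(\mathbf 1-e_i)=e_i$. □
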